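\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nl}{\mathcal N}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\normalsize\bf ARE TESTS FOR JUMPS EASIER THAN TESTS FOR CLUSTERS?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many high-frequency returns are needed to test for jumps in a market of $d$ assets when the drift, the covariance and the L\'evy measure are unknown. Alternatives are separated by the total variation distance from the law of a return to the family of normal laws. Suppose there are $n$ returns, with $n$ at most polynomial in $d$, and the volatility is deterministic with quadratic variation at most $V$ along the sampling grid. The smallest detectable distance is then of exact order
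\[
\min\Big\{1,\ \frac{1}{\log^2 d}\Big(\frac{d}{\sqrt n}+\frac{Vd^2}{n}\Big)\Big\}.
\]
Under constant volatility, the sample size needed to detect a small distance $\varepsilon$ is thus of order $d^2/(\varepsilon^2\log^4d)$. The corresponding test for clusters needs exponentially many observations. A polynomial-time test for jumps comes within a factor $\log^2d$ of the boundary, and does so under stochastic volatility with leverage as well.

\medskip\noindent{\footnotesize KEYWORDS: Clustering; High dimension; Jump diffusions; Minimax testing; Test for jumps.}
\end{abstract}

\section{INTRODUCTION}
Since \citet{merton}, asset prices have commonly been modeled as the sum of a diffusion and a jump process. A risk manager who omits the jumps treats short-term returns as normal, and misstates the probabilities of market events accordingly. The problem considered here is the following. Given $n$ returns on $d$ assets, how large must this misstatement be before the jumps can be detected, whatever their form? Many tests are available for one or two assets; see \citet{bns}, \citet{lm}, \citet{aj}, \citet{jt} and, recently, \citet{mf}. \citet{blt} search for common jumps in a large cross-section. To our knowledge, the dependence of the best possible test on the number of assets has not been determined.

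\citet{bpd} asked whether tests for jumps can be viewed as tests for clusters. They noted that the increments of a scalar Merton model form a normal mixture, built a test on this fact, and called for a study of broader models. The mixture representation holds for every L\'evy measure and in every dimension, so the two testing problems can be compared directly. We show that they are exponentially far apart. Testing normality against normal location mixtures needs $e^{cd}$ observations. Testing it against jump diffusions needs a sample of order $d^2/\log^4d$, although the L\'evy measure is an infinite-dimensional unknown. This is fewer than the order $d^2$ needed to learn a single normal law in total variation \citep{dmr}. We also find the exact price of a time-varying volatility.

The closest earlier work is by \citet{cdm}, following \citet{mr}. For a scalar L\'evy process with bounded jumps, they bound the total variation distance between $n$ increments and a normal sample from both sides. Their test combines extreme values with third and fourth moments, and we use these three ingredients as well. The multivariate moment statistics go back to \citet{mardia}, and searching over projections to \citet{ma}. \citet{tmk} discuss the local optimality of skewness and kurtosis against infinitely divisible families, and \citet{ariz} shows that the fourth moment controls normal approximation for such laws on the line. In high dimension, \citet{va} treat sparse two-component mixtures and \citet{bl} study radial tests of normality. These works do not give a separation rate over all L\'evy measures as $d$ grows. Our main tool for this is a dimension-free bound on total variation by three testable functionals of the L\'evy measure.

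Section \ref{model} describes the model and shows that the cluster problem is exponentially hard. Section \ref{criterion} introduces the three functionals and their empirical counterparts. Section \ref{tests} constructs the tests and states the main result, Theorem \ref{main}. Section \ref{conclusion} discusses limitations. All proofs are in the Appendix.

\section{JUMP DIFFUSION MODEL}\label{model}
The vector of log prices in $\mathbb R^d$ is
\begin{equation}\label{X}
X_t=X_0+\mu t+\int_0^t\sigma_s\,dB_s+J_t,\qquad 0\le t\le1.
\end{equation}
Here $B$ is a Brownian motion of any finite dimension and $\sigma$ is progressively measurable. The process $J$ is a centered, square integrable, pure jump L\'evy process independent of $(B,\sigma)$. We observe the rescaled increments
\[
W_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n}),\qquad 1\le i\le n.
\]
The matrix $\Sigma=\sigma_0\sigma_0^\top$ is non-random and invertible. All of $\mu$, $\Sigma$, $\sigma$ and the law of $J$ are unknown.

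We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Fix $K\ge2$ and $V\ge0$. We assume the following.
\begin{description}
\item[$A1$.] $K^{-1}\Sigma\le\sigma_t\sigma_t^\top\le K\Sigma$ for all $t$, and $\Cov(J_1)\le K\Sigma$.
\item[$A2$.] $\Sigma^{-1/2}\sigma_t=f_t+g_t$, where $f$ is non-random and
\[
\sum_{i=1}^n\ \sup_{s,t\in[(i-1)/n,\,i/n]}\|f_t-f_s\|^2\le V .
\]
\item[$A3$.] If $V<1$, then $g=0$. Otherwise $g_t-g_s=\gamma_s[B_t-B_s]+e_{s,t}$ for $s\le t$, where $\gamma_s$ is a matrix-valued linear map known at time $s$. Given the past at time $s$, the $L^8$ norms of $\|\gamma_s[B_t-B_s]\|$ and $\|e_{s,t}\|$ are at most $K(t-s)^{1/2}$ and $K(t-s)$ respectively.
\end{description}
Let $\mathcal S$ be the class of these models, and $\mathcal D$ the subclass with $g=0$.

\begin{remark}
The condition on $J$ says that the diffusion carries a fixed share of the variance of every portfolio. Infinite activity and infinite variation are allowed. Constant volatility corresponds to $V=0$, and an $H$-H\"older $f$ to $V$ of order $n^{1-2H}$; $f$ may also jump. Assumption $A3$ allows leverage. It holds, for a suitable $K$, when $g$ is a function with two bounded derivatives of a fixed-dimensional diffusion with bounded Lipschitz coefficients.
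\end{remark}

\subsection{Separation from the normal family}
For a law $P$ on $\mathbb R^d$, let $\dist(P)$ be the infimum of $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ over all normal laws $Q$. We measure the importance of the jumps by
\[
\delta=\dist\big(\Nl(0,\Sigma/n)*\mathrm{Law}(J_{1/n})\big).
\]
Under constant volatility, $\delta$ is the largest error that the best normal model makes in the probability of an event concerning one return.

Fix $\alpha\in(0,1/3]$. A test \emph{detects $\varepsilon$} over a class of models if, throughout the class, it rejects with probability at most $\alpha$ when $J=0$ and at least $1-\alpha$ when $\delta>\varepsilon$. Let $\varepsilon^*(\mathcal D)$ and $\varepsilon^*(\mathcal S)$ be the infima of the detectable $\varepsilon$. Both are at most $1$. Put
\begin{equation}\label{theta}
\theta=\frac d{\sqrt n}+\frac{Vd^2}{n}.
\end{equation}
Unless stated otherwise, $\lesssim$ hides a factor depending only on $K$ and $\alpha$.

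\subsection{The cluster model}
Under constant volatility, the $W_i$ are a sample from a normal location mixture whose mixing law has covariance at most $K\Sigma$. Suppose that we retain this information only.

\begin{theorem}\label{clusters}
Let $d\to\infty$ and $n\le e^{d/200}$. Consider any test, based on $n$ i.i.d.\ observations, that has level $\alpha$ at $\Nl(0,2I)$. Its power is at most $\alpha+o(1)$ against some mixture $P=p^{-1}\sum_{l=1}^p\Nl(y_l,I)$ with $p^{-1}\sum_ly_ly_l^\top\le2I$ and $\dist(P)=1-o(1)$.
\end{theorem}

A test for jumps that works with polynomially many returns must therefore use more than the presence of clusters. We will use the infinite divisibility of the mixing law.

\section{A SUITABLE CRITERION}\label{criterion}
\subsection{Three functionals of the L\'evy measure}
Let $\mathrm{ID}(\nu)$ be the centered infinitely divisible law with L\'evy measure $\nu$ and no normal part. Define
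\[
T(\nu)=\int|y|^4\,d\nu,\qquad S(\nu)=\Big|\int y^{\otimes3}\,d\nu\Big|,\qquad D(\nu)=\sup_{|u|\le1}\int(1-\cos\ip uy)^2\,d\nu .
\]
They measure the total kurtosis, the total skewness, and a bounded form of kurtosis in the worst direction.

\begin{proposition}\label{compare}
Let $\kappa\ge1$, $\Gamma\ge\kappa^{-1}I$, $T(\nu)<\infty$ and $P=\Nl(0,\Gamma)*\mathrm{ID}(\nu)$. With constants depending only on $\kappa$,
\begin{equation}\label{crude}
\dist(P)\lesssim S+T,
\end{equation}
and, for all $1\le\rho\le\rho'$,
\begin{equation}\label{fine}
\dist(P)\lesssim S+\frac T{\rho^4}+\frac T{\rho'}+\rho^2e^{\kappa\rho^2/2}(TD)^{1/2}+(\rho')^{3/2}T^{5/8}D^{3/8}.
\end{equation}
\end{proposition}

\begin{remark}
The functional $T$ can be tested to accuracy $\theta$, while $S$ and $D$ can be tested more accurately by a power of $d$. We may thus take $\rho^2$ of order $\log d$ in (\ref{fine}). The leading term is then $T/\rho^4$, which produces the factor $\log^2d$.
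\end{remark}

\subsection{Empirical counterparts}
Let $m=\lfloor n/20\rfloor$. The first $4m$ increments are used for standardization. Let $\hS_1$ and $\hS_2$ be the averages of $\frac12(W_{2i}-W_{2i-1})^{\otimes2}$ over $1\le i\le m$ and over $m<i\le2m$. We call the sample \emph{regular} if $\hS_1$ is invertible and $\hS_1\le16K^2\hS_2$.

Multiply the next $16m$ increments by $\hS_1^{-1/2}$ and divide them into consecutive blocks $(w_{j1},\dots,w_{j8})$, $1\le j\le2m$. The contrasts
\[
x_{jk}=w_{j,2k}-w_{j,2k-1}\quad(1\le k\le4),\qquad Y_j=w_{j1}+w_{j2}-2w_{j3}
\]
are free of the drift. With $U_j=|x_{j1}|^2-|x_{j2}|^2$, define
\begin{gather*}
M_n=\max_jU_j^2,\qquad R_n=\frac1{2m}\sum_j\big(U_j^2-4\ip{x_{j1}}{x_{j2}}^2\big),\qquad S_n=\frac1{m^2}\sum_{j\le m<k}\ip{Y_j}{Y_k}^3,\\
D_n=\sup_{|u|\le1}\frac1{2m}\sum_jh_j(u),\qquad h_j(u)=\frac14\sum_{k=1}^4\cos\ip{2u}{x_{jk}}-\cos\Big\langle u,\sum_{k=1}^4x_{jk}\Big\rangle .
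\end{gather*}
The statistics $R_n$, $S_n$ and $D_n$ correspond to $T$, $S^2$ and $D$. The maximum $M_n$ handles very large jumps. The definition of $D_n$ rests on the classical inequality $\varphi(2u)\ge\varphi(u)^4$ for symmetric infinitely divisible characteristic functions.

In the rest of this section we assume
\begin{equation}\label{standing}
\theta\le c_0\log^2(ed),
\end{equation}
where $c_0=c_0(K,\alpha)\le1$ is small. This gives $n\ge d/(13c_0^2)$, so that $n/d$ is as large as we please.

\begin{lemma}\label{white}
There is $\kappa=\kappa(K,\alpha)\ge1$ such that, with probability at least $1-\alpha/2$, both of the following hold. If $J=0$, the sample is regular. If the sample is regular, then $\kappa^{-1}\Sigma\le\hS_1\le\kappa\Sigma$.
\end{lemma}

The next four lemmas are conditional on the past at time $4m/n$, on the event $\kappa^{-1}\Sigma\le\hS_1\le\kappa\Sigma$. Let $\nu$ be the L\'evy measure of the jump part of one standardized increment. Then $\|\int yy^\top d\nu\|\lesssim1$, and by affine invariance
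\begin{equation}\label{delta}
\delta=\dist\big(\Nl(0,\Gamma)*\mathrm{ID}(\nu)\big),\qquad \Gamma=\hS_1^{-1/2}\Sigma\hS_1^{-1/2}\ge\kappa^{-1}I .
\end{equation}
Let $L\ge1$ and $b=4(Ln\theta)^{1/2}$. Call a standardized jump $y$ \emph{large} if $|y|^2>b$. Let $N$ count the large jumps in the first four intervals of all the blocks, and let $\nu_b$ be the restriction of $\nu$ to $\{|y|^2\le b\}$. From now on,
\[
T=T(\nu_b),\qquad S=S(\nu_b),\qquad D=D(\nu).
\]
The constants below may depend on $L$, except when $\nu=0$.

\begin{lemma}\label{large}
$P(M_n\le Ln\theta,\ N\ge1)\lesssim n^{-1}+b^{-1}$.
\end{lemma}

\begin{lemma}\label{radial}
$E[(R_n-4T)^2\mid N=0]\lesssim\theta^2+\theta T+T^2/n$. If $\nu=0$, then also $P(M_n>Ln\theta)\lesssim L^{-2}$.
\end{lemma}

\begin{lemma}\label{skew}
Suppose $T\lesssim\theta$. The bound $E[(S_n-36S^2)^2\mid N=0]\lesssim sS^2+s^2$ holds with $s=\theta^2$ if $\theta\le1$, and with $s=\theta^2/\sqrt d$ if $g=0$.
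\end{lemma}

\begin{lemma}\label{scan}
Suppose $g=0$. If $\nu=0$, then $ED_n\lesssim\theta/\sqrt d$. If $D>0$, then $P(D_n\le cD)\lesssim(nD^2)^{-1}$ for some $c=c(K,\alpha)>0$.
\end{lemma}

\section{TEST FOR JUMPS}\label{tests}
Let $L=L(K,\alpha)$ be a large constant. The test $\zeta$ declares jumps if the sample is not regular, or if
\[
M_n>Ln\theta\quad\text{or}\quad R_n>L\theta\quad\text{or}\quad S_n>L\theta^2 .
\]
The refined test $\zeta^*$ declares jumps in these cases, and also if
\[
S_n>L\theta^2/\sqrt d\quad\text{or}\quad D_n>L\theta/\sqrt d .
\]
By convention, $\zeta$ never rejects if $\theta>c_0$, and $\zeta^*$ never rejects if (\ref{standing}) fails.

Before stating the theorem, we explain why $\zeta^*$ cannot be improved. Let jumps of standardized length $r$ arrive at rate $\lambda$ per interval, along polynomially many unknown directions. Once $r^2$ exceeds a multiple of $\log d$, an observer who knows the directions can recognize each jump. Hence $\delta$ is of order $\lambda$. The statistician, however, never sees the same direction twice and can use only the lengths of the returns. Their excess variability, of order $\lambda r^4$, is hidden by sampling error up to $d/\sqrt n$ and by the volatility up to $Vd^2/n$.

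\begin{theorem}\label{main}
There is $C=C(K,\alpha)$ such that, for all $n$, $d$ and $V$, the test $\zeta^*$ detects $C\theta/\log^2(ed)$ over $\mathcal D$. Conversely, for each $A\ge1$ there are $c_A>0$ and $d_A$ such that, for all $d\ge d_A$, $n\le d^A$ and $V\ge0$,
\[
c_A\min\Big\{1,\frac{\theta}{\log^2d}\Big\}\ \le\ \varepsilon^*(\mathcal D)\ \le\ C\min\Big\{1,\frac{\theta}{\log^2d}\Big\}.
\]
The lower bound holds even if the alternatives are restricted to constant volatility and finitely many possible jump vectors.
\end{theorem}

\begin{remark}
For small $\varepsilon$, with $1/\varepsilon$ and $V$ at most polynomial in $d$, the number of returns needed to detect $\varepsilon$ is therefore of order
\[
\frac{d^2}{\varepsilon^2\log^4d}+\frac{Vd^2}{\varepsilon\log^2d}.
\]
Variation of the volatility leaves the rate unchanged as long as $V\lesssim\sqrt n/d$. By conditioning, the theorem also covers a random volatility that is independent of $(B,J)$ and whose paths satisfy $A1$ and $A2$ with $g=0$.
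\end{remark}

The supremum in $D_n$ is costly to compute. Omitting it loses at most the logarithmic factor, and the resulting test tolerates leverage.

\begin{theorem}\label{fast}
The test $\zeta$ takes $O(n^2d)$ arithmetic operations. For all $n$, $d$ and $V$, it detects $C\theta$ over $\mathcal S$, where $C=C(K,\alpha)$. In particular, for $d\ge d_A$ and $n\le d^A$, it attains $\varepsilon^*(\mathcal S)$ up to a factor of order $\log^2d$.
\end{theorem}

\begin{remark}
For one asset and bounded $V$, Theorem \ref{fast} gives the parametric rate $n^{-1/2}$. The rate holds under stochastic volatility with leverage, uniformly over all L\'evy measures allowed by $A1$.
\end{remark}

\section{CONCLUDING REMARKS}\label{conclusion}
Jumps make returns a normal mixture, but in many dimensions testing for them is exponentially easier than testing for general clusters. The reason is that every jump adds to the kurtosis, so that no arrangement of jumps can cancel. Theorem \ref{main} gives the exact order of the resulting detection boundary.

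Some limitations should be noted. The matching lower bound is proved for large $d$ and $n$ polynomial in $d$. We have not determined whether the factor $\log^2d$ can be gained under leverage, or in polynomial time. The boundary concerns the worst case, and particular alternatives with smaller $\delta$, such as rare and very large jumps, remain detectable. The critical values use $K$ and $V$ and have not been calibrated for practice. Microstructure noise and jumps that depend on the volatility lie outside the model.

\section{APPENDIX}
We use the Burkholder--Davis--Gundy (BDG) inequality and its analogue for a compensated Poisson measure $\tilde\Pi$ with intensity $dt\,d\nu$. For $p\ge2$ and a predictable vector-valued $G$,
\begin{equation}\label{BJ}
E\Big|\iint G\,d\tilde\Pi\Big|^p\le C_p\,E\Big(\iint|G|^2dt\,d\nu\Big)^{p/2}+C_p\,E\iint|G|^pdt\,d\nu .
\end{equation}
The constants do not depend on the dimension \citep{marin}. We also use Bessel's inequality in the form
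\begin{equation}\label{bessel}
\Big|\int Y\otimes F\,d\pi\Big|^2\le\Big\|\int YY^\top d\pi\Big\|\int|F|^2d\pi ,
\end{equation}
valid for any measure $\pi$, vector function $Y$ and tensor function $F$.

\subsection{Proof of Proposition \ref{compare}:}
Convolution with a normal law does not increase $\dist$, so we may take $\Gamma=\kappa^{-1}I$. Let $\phi$ be the density of $\Nl(0,\Gamma)$ and $\nu'$ the restriction of $\nu$ to $\{|y|\le\rho\}$. Up to a translation, replacing $\nu$ by $\nu'$ changes $P$ by at most $\nu(|y|>\rho)\le T/\rho^4$ in total variation.

We interpolate in the manner of Lindeberg and Trotter. For $0\le t\le1$, let
\[
P_t=\mathrm{ID}(t\nu')*\Nl\Big(0,(1-t)\int yy^\top d\nu'\Big),
\]
and put
\[
q(x)=\int\Big[\phi(x-y)-\phi(x)+\ip y\nabla\phi(x)-\tfrac12\ip y\nabla^2\phi(x)\Big]\nu'(dy).
\]
Comparing Fourier transforms gives $\phi*P_1-\phi*P_0=\int_0^1q*P_t\,dt$. Since $\phi*P_0$ is normal,
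\[
\dist(\phi*P_1)\le\int|q|\le\Big(\int q^2/\phi\Big)^{1/2}.
\]
Expand $\phi(x-y)/\phi(x)$ in powers of $y$. The terms of different degrees are orthogonal in $L^2(\phi)$. The terms of degree $k$ at $y$ and $y'$ have inner product $(\kappa\ip y{y'})^k/k!$. Hence
\[
\int\frac{q^2}\phi=\iint\sum_{k\ge3}\frac{(\kappa\ip y{y'})^k}{k!}\,d\nu'd\nu'\lesssim S(\nu')^2+e^{\kappa\rho^2}I_\rho,
\qquad I_\rho=\iint_{|y|,|y'|\le\rho}\ip y{y'}^4d\nu\,d\nu .
\]
We conclude that
\begin{equation}\label{basic}
\dist(P)\lesssim T/\rho^4+S(\nu')+e^{\kappa\rho^2/2}I_\rho^{1/2}.
\end{equation}
For $\rho=1$ we have $I_1\le T^2$ and $S(\nu')\le S+T$. This proves (\ref{crude}).

For $|x|\le1$ we have $1-\cos x\ge x^2/3$. Taking $u=v/\rho$ in the definition of $D$ gives $\int_{|y|\le\rho}\ip vy^4d\nu\le9\rho^4D$ for every unit vector $v$. Therefore $I_\rho\le9\rho^4TD$, and likewise for $\rho'$.

The jumps with $|y|>\rho'$ contribute at most $T/\rho'$ to the norm of $\int y^{\otimes3}d\nu$. For the intermediate jumps, H\"older's inequality and $\nu(|y|>1)\le T$ give
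\[
\Big|\int_{\rho<|y|\le\rho'}y^{\otimes3}d\nu\Big|^2=\iint_{\rho<|y|,|y'|\le\rho'}\ip y{y'}^3d\nu\,d\nu\le I_{\rho'}^{3/4}\,T^{1/2}.
\]
Thus $S(\nu')\lesssim S+T/\rho'+(\rho')^{3/2}T^{5/8}D^{3/8}$. Substitution in (\ref{basic}) proves (\ref{fine}). \qed

\subsection{Proof of Lemma \ref{white}:}
We may take $\Sigma=I$. Write the $m\times d$ matrix with rows $(W_{2i}-W_{2i-1})^\top/\sqrt2$, $i\le m$, as the sum $\mathbf Z+\mathbf H$ of its continuous and jump parts.

The rows $z_i$ of $\mathbf Z$ are martingale differences. Their conditional covariances lie between $K^{-1}I$ and $KI$, and their conditional moment generating functions are at most $e^{K|u|^2/2}$. Apply Bernstein's inequality to the conditionally centered variables $\ip u{z_i}^2$, with $u$ in a $1/4$-net of the sphere. Outside an event of probability $2\cdot9^de^{-cm}$, this gives
\[
(2K)^{-1}I\le m^{-1}\mathbf Z^\top\mathbf Z\le2KI .
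\]

Let $\mathbf P$ be the projection onto the column space of $\mathbf H$. It has rank at most $d$ and is independent of $\mathbf Z$. For fixed unit vectors $a$ and $u$, the variable $a^\top\mathbf Zu$ is sub-Gaussian with variance parameter $K$. Nets in the range of $\mathbf P$ and in $\mathbb R^d$ therefore give $E\|\mathbf{PZ}\|\lesssim\sqrt d$. For unit $u$,
\[
|(\mathbf Z+\mathbf H)u|\ge|(I-\mathbf P)\mathbf Zu|\ge|\mathbf Zu|-\|\mathbf{PZ}\| .
\]
The same argument applies to $\hS_2$. Since $m/d$ is large, with probability at least $1-\alpha/4$ both $\hS_1$ and $\hS_2$ are at least $(8K)^{-1}I$, and also at most $2KI$ if $J=0$. In the latter case the sample is regular.

Finally, let $u$ be a leading unit eigenvector of $\hS_1$. It is known before the increments in $\hS_2$ occur, so $E[u^\top\hS_2u]\le2K$. With probability at least $1-\alpha/4$, regularity thus implies $\|\hS_1\|\le16K^2u^\top\hS_2u\le128K^3/\alpha$. \qed

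\subsection{Proof of Lemma \ref{large}:}
Let $\lambda=\nu(|y|^2>b)$, which we may assume positive. Then $N$ is Poisson with mean $8m\lambda$. Let $G_{jiy}$ be the event that $M_n\le Ln\theta$ holds after $y$ is added to $w_{ji}$. Write $1_{N\ge1}$ as the sum of $1/N$ over the large jumps. The Mecke formula \citep[Theorem 4.1]{lp} gives
\begin{equation}\label{mecke}
P(M_n\le Ln\theta,\ N\ge1)=\sum_{j=1}^{2m}\sum_{i=1}^4\int_{|y|^2>b}E\Big[\frac{1_{G_{jiy}}}{N+1}\Big]\nu(dy).
\end{equation}
Let $x$ be the one of $x_{j1},x_{j2}$ that contains $w_{ji}$. If $|\ip yx|\le|y|^2/4$, adding $y$ changes $U_j$ by more than $b/2=2(Ln\theta)^{1/2}$. Hence
\[
G_{jiy}\subset G_j\cup\{|\ip yx|>|y|^2/4\},
\]
where $G_j$ is the event that $j$ is the only index with $U_j^2>Ln\theta$.

The events $G_j$ are disjoint. Their total contribution to (\ref{mecke}) is at most $4\lambda E[(N+1)^{-1}]\le1/(2m)$.

The second event has probability $\lesssim1/b$ by Chebyshev's inequality. It is independent of the number $N_j\le N$ of counted jumps outside block $j$, and $E[(N_j+1)^{-1}]\le1/(4\lambda(2m-1))$. Its total contribution is therefore $\lesssim1/b$. \qed

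\subsection{Proof of Lemma \ref{radial}:}
Given $N=0$, the contrasts $x_{j1},x_{j2},Y_j$ have the joint law they would have under the L\'evy measure $\nu_b$, because the compensator of the large jumps is a drift. We work under this law here and in the next proof. Write $E_j$ and $\Var_j$ for the mean and variance given the past at the start $s$ of block $j$. The $L^p$ norms are conditional as well.

Write $x_{jk}=Z_k+H_k$ for the continuous and jump parts. On the block,
\[
\Sigma^{-1/2}\sigma_t=(f_t+g_s)+\gamma_s[B_t-B_s]+e_{s,t},
\]
and accordingly $Z_k=Z_k^0+Z_k^1+Z_k^2$. We have $\|f_t+g_s\|\le\sqrt K+E_j\|g_t-g_s\|\lesssim1$. By BDG and $A3$,
\begin{equation}\label{Z}
\|Z_k^r\|_{L^8}\lesssim\sqrt d\,n^{-r/2},\qquad r=0,1,2.
\end{equation}
The $Z_k^0$ are conditionally independent centered normal vectors. Their covariances satisfy $\|\Gamma_k\|\lesssim1$ and $\|\Gamma_k-\Gamma_l\|\lesssim\omega_j$, where $\omega_j$ is the oscillation of $f$ on the block. By $A2$, $\sum_j\omega_j^2\le8V$.

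\emph{The mean.} Let $\xi(x,x')=(|x|^2-|x'|^2)^2-4\ip x{x'}^2$ and $\xi_j=\xi(x_{j1},x_{j2})$. The vectors $H_1,H_2$ are i.i.d., symmetric and independent of $Z=(Z_1,Z_2)$. If $C_H$ is their covariance, then $\Var|H_1|^2=2\tr C_H^2+2T$. Hence
\begin{align*}
E[U_j^2\mid Z]&=(|Z_1|^2-|Z_2|^2)^2+4Z_1^\top C_HZ_1+4Z_2^\top C_HZ_2+4\tr C_H^2+4T,\\
E[\ip{x_{j1}}{x_{j2}}^2\mid Z]&=\ip{Z_1}{Z_2}^2+Z_1^\top C_HZ_1+Z_2^\top C_HZ_2+\tr C_H^2 .
\end{align*}
It follows that $E_j\xi_j=4T+E_j\xi(Z)$. For the normal part, with $\Delta_j=\tr(\Gamma_1-\Gamma_2)$,
\[
E_j\xi(Z^0)=\Delta_j^2+2|\Gamma_1-\Gamma_2|^2\lesssim d^2\omega_j^2 .
\]
Now expand the quartic form $\xi(Z^0+Z^1+Z^2)$. The term that is cubic in $Z^0$ and linear in $Z^1$ changes sign when $B_t-B_s$ is reflected, so it has mean zero. By H\"older's inequality and (\ref{Z}), the remaining terms other than $\xi(Z^0)$ have means $O(d^2/n)$. They are absent if $V<1$. Therefore
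\begin{equation}\label{bias}
\Big|\frac1{2m}\sum_jE_j\xi_j-4T\Big|\lesssim\frac{Vd^2}n\le\theta .
\end{equation}

\emph{The variance.} Put $\Lambda=d^2+T^2+b^2T$. We claim that
\begin{equation}\label{fourth}
E_j(U_j-\Delta_j)^4+E_j\ip{x_{j1}}{x_{j2}}^4\lesssim\Lambda .
\end{equation}
There are four kinds of terms.
\begin{enumerate}
\item By normal moments and (\ref{Z}), the $L^4$ norms of $|Z_k|^2-\tr\Gamma_k$ and $\ip{Z_1}{Z_2}$ are $\lesssim\sqrt d+d/\sqrt n\lesssim\sqrt d$.
\item Conditioning on $H_l$ gives $E_j\ip{Z_k}{H_l}^4\lesssim E|H_l|^4\lesssim d^2+T$.
\item The moment--cumulant formula gives $E\ip{H_1}{H_2}^4=|EH_1^{\otimes4}|^2\lesssim(d+T)^2$.
\item Realize $H_k$ as the value at time $1$ of a L\'evy martingale $H(t)$ whose L\'evy measure is $\nu_b$ plus its reflection. Then
\[
|H_k|^2-E|H_k|^2=\iint\big(2\ip{H(t-)}y+|y|^2\big)\,d\tilde\Pi .
\]
Since $E\ip{H(t)}y^4\lesssim(1+T)|y|^4$, inequality (\ref{BJ}) bounds the fourth moment by a multiple of $E(|H(1)|^2+T)^2+(1+T)T+b^2T\lesssim\Lambda$.
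\end{enumerate}
This proves (\ref{fourth}). As $\Delta_j$ is known at time $s$, we get $\Var_j\xi_j\lesssim\Delta_j^2\Lambda^{1/2}+\Lambda$. Also $\sum_j\Delta_j^2\lesssim Vd^2\le n\theta$. By orthogonality of martingale differences,
\[
E\Big(\frac1{2m}\sum_j(\xi_j-E_j\xi_j)\Big)^2\lesssim\frac{\theta\Lambda^{1/2}+\Lambda}n\lesssim\theta^2+\frac\Lambda n .
\]
Since $d^2/n\le\theta^2$ and $b^2/n=16L\theta$, this and (\ref{bias}) prove the first assertion.

If $\nu=0$, then $\Lambda=d^2$ and $|\Delta_j|\lesssim(n\theta)^{1/2}$. For large $L$, (\ref{fourth}) and a union bound give $P(M_n>Ln\theta)\lesssim nd^2/(Ln\theta)^2\le L^{-2}$. \qed

\subsection{Proof of Lemma \ref{skew}:}
Let $a=-6\int y^{\otimes3}d\nu_b$, so that $|a|=6S$. Measure time in sampling intervals. Then $Y_j$ is the terminal value of a martingale $Y(t)$, $0\le t\le3$, whose predictable covariance rate satisfies $\|c(t)\|\lesssim1$. Let $c^0(t)$ be the rate obtained by freezing $g$ at the start of the block. By $A3$, $E_j|c(t)-c^0(t)|^2\lesssim d/n$.

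Let $F$ be a symmetric $3$-tensor known at the start of the block. It\^o's formula gives
\begin{equation}\label{ito}
\ip F{Y_j^{\otimes3}}=\ip Fa+3\int_0^3\ip F{Y(t)\otimes c(t)}\,dt+\text{a martingale term}.
\end{equation}
The martingale has variance rate
\[
\lesssim|F(Y,Y,\cdot)|^2+T\,|F(Y,\cdot,\cdot)|^2+bT\,|F|^2 .
\]
Since $E_j[Y(t)\otimes c^0(t)]=0$, (\ref{bessel}) and (\ref{ito}) yield
\begin{equation}\label{m3}
|E_jY_j^{\otimes3}-a|^2\lesssim d/n .
\end{equation}
The left side is zero if $g=0$.

Next, $E_j|F(Y,\cdot,\cdot)|^2\lesssim|F|^2$ and $|c(t)|^2\lesssim d$. The vector $F(Y,Y,\cdot)$ has drift $F(c(t),\cdot)$ and variance rate $\lesssim|F(Y,\cdot,\cdot)|^2+T|F|^2$. Its second moment is thus $\lesssim(d+T)|F|^2$. Inserting these bounds in (\ref{ito}) gives the first of the inequalities
\begin{equation}\label{v3}
\Var_j\ip F{Y_j^{\otimes3}}\lesssim(d+bT)|F|^2,\qquad E_j|Y_j|^6\lesssim d^3+bT .
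\end{equation}
The second follows from BDG and (\ref{BJ}). Because $T\lesssim\theta$ and $n\theta\ge d$,
\begin{equation}\label{bT}
\frac{bT}n\lesssim\frac{\theta^{3/2}}{\sqrt n}\le\frac{\theta^2}{\sqrt d},\qquad\text{and also}\qquad\frac{d^{3/2}}n\le\frac{\theta^2}{\sqrt d}.
\end{equation}

Write $S_n=\ip{F_1}{F_2}$, where $F_1$ and $F_2$ are the averages of $Y_j^{\otimes3}$ over the two halves of the blocks. Decompose $F_k=a+r_k+\eta_k$, where $\eta_k$ is the average of the martingale differences $Y_j^{\otimes3}-E_jY_j^{\otimes3}$. By (\ref{m3}), $|r_k|^2\lesssim d/n$. We have
\[
S_n-|a|^2=\ip a{r_1+\eta_1}+\ip{F_1}{r_2+\eta_2}.
\]
As $F_1$ is known before the second half begins, (\ref{v3}) gives
\[
E(S_n-|a|^2)^2\lesssim\frac{d+bT}n\big(|a|^2+E|F_1|^2\big)\lesssim\frac{d+bT}n\Big(|a|^2+\frac{d^3+bT}n\Big).
\]
Here $d^4/n^2\le\theta^4$ and $bTd^3/n^2\lesssim\theta^{3/2}(d/\sqrt n)^3\le\theta^{9/2}$. Together with (\ref{bT}), this proves the claim for $\theta\le1$.

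If $g=0$, the blocks are independent and $r_1=r_2=0$. Then
\[
E(S_n-|a|^2)^2\lesssim\frac{d+bT}n|a|^2+E\ip{\eta_1}{\eta_2}^2,
\]
and
\[
E\ip{\eta_1}{\eta_2}^2\le m^{-2}\max_{j\ne k}E\ip{Y_j}{Y_k}^6\le m^{-2}\max_j|EY_j^{\otimes6}|^2 .
\]
The cumulant tensors of $Y_j$ of orders $2,3,4,6$ have norms $\lesssim\sqrt d,\ S,\ T,\ bT$. Moreover $S^2\lesssim T$ by (\ref{bessel}), and $T\lesssim d$ by (\ref{standing}). The moment--cumulant formula gives $|EY_j^{\otimes6}|\lesssim d^{3/2}+bT$. Now (\ref{bT}) completes the proof. \qed

\subsection{Proof of Lemma \ref{scan}:}
The blocks are independent, and so are the four contrasts $x_{jk}$ within a block. Let $\psi(u)=2\int(1-\cos\ip uy)\,d\nu$ and $q_k=u^\top\Gamma_ku$, and let $\bar q$ be the mean of $q_1,\dots,q_4$. Then
\[
Eh_j(u)=e^{-\psi(2u)}\,\frac14\sum_ke^{-2q_k}-e^{-4\psi(u)}e^{-2\bar q}.
\]
All exponents are bounded for $|u|\le1$.

If $\nu=0$, the terms of first order in $q_k-\bar q$ cancel, so $Eh_j(u)\lesssim\omega_j^2$. Apply symmetrization and the contraction principle to each cosine in $h_j$. The expected supremum of the centered average is then bounded by a multiple of $m^{-1}(\sum_{j,k}E|x_{jk}|^2)^{1/2}\lesssim\sqrt{d/n}$. Hence $ED_n\lesssim\sqrt{d/n}+V/n\le\theta/\sqrt d$.

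For general $\nu$, convexity gives $\frac14\sum_ke^{-2q_k}\ge e^{-2\bar q}$. Therefore
\[
Eh_j(u)\gtrsim4\psi(u)-\psi(2u)=4\int(1-\cos\ip uy)^2d\nu .
\]
Choose $u$ for which the integral is at least $D/2$. Since $|h_j|\le2$, Chebyshev's inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{fast} and of the upper bound in Theorem \ref{main}:}
We take $C\ge1/c_0$. In the cases where the tests never reject, the alternative is then empty. So assume $\theta\le c_0$ for $\zeta$ and (\ref{standing}) for $\zeta^*$. By Lemma \ref{white}, it suffices to bound both conditional error probabilities by $\alpha/2$ in the setting of Lemmas \ref{large}--\ref{scan}.

If $\nu=0$, then $N=T=S=0$. Also $D_n\ge0$, as $u=0$ shows. Lemmas \ref{radial}--\ref{scan} and Markov's inequality give the required level once $L$ is large. Fix such an $L$, and then take $c_0$ small, so that $n$ and $b\ge n^{1/4}$ are large.

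Suppose now that the test accepts with conditional probability greater than $\alpha/2$. By Lemma \ref{large},
\[
P(N=0)\,P(\text{accept}\mid N=0)>\alpha/4 .
\]
The first factor gives $\nu(|y|^2>b)\lesssim1/n\le\theta/d$. The second, with Lemma \ref{radial} and Chebyshev's inequality, gives $T\lesssim\theta$. Lemma \ref{skew} then gives $S\lesssim\theta$ for $\zeta$, and $S\lesssim\theta d^{-1/4}$ for $\zeta^*$. By (\ref{delta}),
\[
\delta\le\nu(|y|^2>b)+\dist\big(\Nl(0,\Gamma)*\mathrm{ID}(\nu_b)\big).
\]
For $\zeta$, inequality (\ref{crude}) now gives $\delta\lesssim\theta$. The test depends on the blocks only through inner products in the metric $\hS_1^{-1}$. Since $n\ge d$, these take $O(n^2d)$ operations. The last sentence of Theorem \ref{fast} follows from $\mathcal D\subset\mathcal S$ and the lower bound proved below.

For $\zeta^*$, Lemma \ref{scan} also gives $D(\nu_b)\le D\lesssim\theta/\sqrt d$. Apply (\ref{fine}) with $\rho^2=\max\{1,(\log d)/(8\kappa)\}$ and $\rho'=d^{1/16}$. We obtain
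\[
\delta\lesssim\theta\Big(d^{-1/4}+\frac1{\log^2(ed)}+d^{-1/16}+d^{-3/16}\log(ed)+d^{-3/32}\Big)\lesssim\frac\theta{\log^2(ed)}.\qquad\qed
\]

\subsection{Proof of the lower bound in Theorem \ref{main}:}
This proof and the next use the birthday argument familiar from distribution testing. Here constants are absolute, and $o(1)$ refers to $d\to\infty$ with $A$ fixed. For a small constant $c$, set
\[
r^2=1000A\log d,\qquad\tau=r^2/d,\qquad\lambda=c\min\{1,\theta/r^4\},\qquad p=\lceil d^{2A+1}\rceil .
\]
For large $d$ we have $\lambda\ge d^{-A}$. Draw $y_1,\dots,y_p$ independently from $\Nl(0,\tau I)$. Given these points, let $X$ be a standard Brownian motion plus a compound Poisson process of rate $n\lambda$, with jumps uniform on the points $y_l/\sqrt n$. With probability $1-o(1)$,
\[
\min_l|y_l|\ge r/2\qquad\text{and}\qquad p^{-1}\sum_ly_ly_l^\top\le9\tau I .
\]
On this event the model belongs to $\mathcal D$.

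\emph{Separation.} On the same event, let $P$ be the law of $W_1$, and let $Q$ be a normal law with $\TV(P,Q)\le\lambda$. Then $\TV(Q,\Nl(0,I))\le2c$. For small $c$, every projection of $Q$ on a unit vector has mean at most $1$ and standard deviation at most $2$. Consider the set
\[
G=\bigcup_l\{x:\ip x{y_l}>r|y_l|/4\}.
\]
For large $d$, $Q(G)\le p\exp\{-(r/4-1)^2/8\}\le\lambda/12$. The increments containing exactly one jump give $P(G)\ge\lambda e^{-\lambda}/2\ge\lambda/3$. Hence $\delta\ge\lambda/4$.

\emph{Averaging over the points.} The probability that some $y_l$ is used twice in the sample is at most $(n\lambda)^2/p=o(1)$. The averaged law of the sample is therefore within $o(1)$, in total variation, of the following law. Draw i.i.d.\ Poisson$(\lambda)$ counts $\pi_i$, and then independent vectors
\begin{equation}\label{scale}
W_i\sim\Nl\big(0,(1+\tau\pi_i)I\big).
\end{equation}
At a further cost of $o(1)$, we condition each $\pi_i$ to be at most $d^{1/4}$. Then $E\pi_i^2\le2\lambda$ and $\tau\pi_i\le1$. We show that (\ref{scale}) is close to a mixture of null laws.

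\emph{Case 1: $Vd^2/n\ge d/\sqrt n$.} Here $n\lambda\tau^2\le2cV$. The law (\ref{scale}) is produced, without jumps, by the volatility $\sigma_0=I$ and $\sigma_t=(1+\tau\pi_i)^{1/2}I$ on $((i-1)/n,i/n]$. Every such path satisfies $A1$. The sum in $A2$ is at most $\frac12\tau^2\sum_i\pi_i^2$, whose mean is at most $2cV$. The path thus satisfies $A2$ with probability at least $1-2c$.

\emph{Case 2: $Vd^2/n<d/\sqrt n$.} Here $\lambda d\tau^2\le2c/\sqrt n$. Compare (\ref{scale}) with $\Nl(0,vI)$, where $v=1+\tau E\pi_1$. Let $a=\tau(\pi_1-E\pi_1)/v$, and let $a'$ be an independent copy. Normal integration shows that the $\chi^2$ divergence for one observation is $E(1-aa')^{-d/2}-1$. We have $d|aa'|\le r^4/\sqrt d=o(1)$ and $Ea=0$. Taylor's formula therefore bounds the divergence by a constant times
\[
d^2(Ea^2)^2\le4d^2\tau^4\lambda^2\le16c^2/n .
\]
The laws of the two samples are thus within $O(c)$ in total variation.

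In both cases, a mixture of alternatives with $\delta\ge\lambda/4$ lies within $O(c)+o(1)<1/3$ of a mixture of null laws. The two maximal error probabilities of any test then sum to more than $2/3\ge2\alpha$. Hence $\varepsilon^*(\mathcal D)\ge\lambda/4$. \qed

\subsection{Proof of Theorem \ref{clusters}:}
Take $p=\lfloor e^{d/50}\rfloor$ and draw the $y_l$ independently from $\Nl(0,I)$. The covariance condition holds with probability $1-o(1)$. Since $n^2/p\to0$, the averaged law of the sample is within $o(1)$ of $\Nl(0,2I)^{\otimes n}$. It remains to show that $\dist(P)\to1$ in probability.

Put $v(s)=(2\pi es)^{d/2}$. Let $Q$ be normal with covariance determinant $s^d>0$. Its density is at most $e^{d/100}/v(s)$ outside a set of $Q$-probability $o(1)$. Consequently, uniformly in $Q$ and $G$,
\begin{equation}\label{vol}
\mathrm{vol}(G)\le v(0.9s)\quad\text{implies}\quad Q(G)=o(1).
\end{equation}
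On the other hand, $Q$ gives mass $1-o(1)$ to its ellipsoid of Mahalanobis radius $\sqrt{1.1d}$, which has volume at most $v(1.1s)$.

Suppose $s\ge1.5$. The mixture $P$ gives mass $1-o(1)$ to a union of $p$ balls of total volume at most $p\,v(1.1)\le v(1.15)$. By (\ref{vol}), $Q$ gives this union mass $o(1)$.

Suppose $s<1.5$. The ellipsoid $G$ of $Q$ has volume at most $v(1.65)$, so $\Nl(0,2I)(G)=o(1)$ by (\ref{vol}). Ellipsoids form a translation invariant class of Vapnik--Chervonenkis dimension $O(d^2)$. The empirical law of the $y_l$ is therefore within $O_P(d/\sqrt p)$ of $\Nl(0,I)$, uniformly over ellipsoids. After convolution with $\Nl(0,I)$, the same holds for $P$ and $\Nl(0,2I)$. Thus $P(G)=o_P(1)$, uniformly in $Q$.

Degenerate normal laws are singular with respect to $P$. This completes the proof. \qed

\end{document}
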